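# Agnostic learning of BosonSampling states and other Gaussian images of Fock states

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a polynomial-time algorithm that takes copies of an arbitrary $n$-mode state and finds, to within any $\varepsilon$ in fidelity, the closest state obtained by applying a Gaussian unitary to a Fock state. It requires that the best infidelity lie below an absolute constant, independent of the number of modes, the photon numbers and the squeezing. This extends the learning theorem of Iosue et al., which assumes that the state has exactly this form. In that exact case, it also lowers the $n$-dependence of the copy complexity from $n^8$ to $n^4$, and makes the energy dependence logarithmic instead of polynomial. For linear optics with boundedly many photons per input mode, we remove the fidelity requirement altogether, at the price of a larger output class and time $n^{\mathrm{poly}(1/\varepsilon)}$.

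---

A BosonSampling device is meant to send a Fock state through an interferometer [1]. Its output is believed to be hard to simulate. Iosue et al. [2], answering a question of Aaronson and Grewal [3], showed that it can nevertheless be learned in polynomial time, even when the interferometer is replaced by any Gaussian unitary. Their theorem assumes that the preparation is perfect. Their algorithm cannot do without this assumption: it works from second and fourth moments, and states arbitrarily close to two orthogonal Fock states can share all these moments (see the End Matter). This raises the question: *given an arbitrary state, can one efficiently find the Gaussian image of a Fock state that describes it best?* We show that one can, up to a constant noise level.

***Setting.—*** Let $r=(x_1,p_1,\dots,x_n,p_n)$ be the quadratures, with symplectic form $\Omega$. The Gaussian unitary $\mathcal U_{S,d}$ acts by $\mathcal U_{S,d}^\dagger r\,\mathcal U_{S,d}=Sr+d$. Let $\mathcal F$ be the set of all states $|\psi\rangle=\mathcal U_{S,d}|f\rangle$, where $f\in\mathbb N^n$. Such a state has covariance matrix
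$$V=S\nu S^T,\qquad \nu=\bigoplus_i\nu_iI_2,\qquad \nu_i=f_i+\tfrac12 .$$
Thus $\|V\|\le e^{2s}(f_{\max}+\frac12)$, where $e^s=\|S\|$ and $f_{\max}=\max_if_i$. For an arbitrary density operator $\rho$, put
$$F_\rho(\psi)=\langle\psi|\rho|\psi\rangle,\qquad \mathrm{opt}(\rho)=1-\sup_{\psi\in\mathcal F}F_\rho(\psi).$$
Running times count exact arithmetic operations and standard matrix decompositions. The symbol $\tilde O$ hides factors polylogarithmic in $n$, $1/\varepsilon$, $1/\delta$ and the number of adaptive rounds.

***Learning states.—*** Our main result is the following.

**Theorem 1.** *There are an absolute constant $\eta_0>0$ and an algorithm with the following property. The input is $E\ge4$, $\varepsilon,\delta\in(0,\frac12)$, and copies of an arbitrary $n$-mode state $\rho$. Let $|\psi\rangle=\mathcal U_{S,d}|f\rangle$ be any state with $\|V\|\le E$ and $F_\rho(\psi)\ge1-\eta_0$. With probability at least $1-\delta$, the algorithm returns the parameters of a state $\hat\psi\in\mathcal F$ with*
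$$F_\rho(\hat\psi)\ge F_\rho(\psi)-\varepsilon ,$$
*using*
$$\tilde O\!\left(n^4/\varepsilon+n^2\log(2+f_{\max})+n^2\log\log E\right)$$
*copies and time $\mathrm{poly}(n,1/\varepsilon,\log E,\log(1/\delta))$. Each copy is measured separately, by an adaptively chosen Gaussian unitary followed by heterodyne detection or photon counting.*

The noise may be coherent or incoherent, and $\rho$ need not have finite energy. For $\rho=|\psi\rangle\langle\psi|$, the bound replaces the $O(n^8f_{\max}^{10}e^{20s}\log(n/\delta)/\varepsilon^2)$ copies of Ref. [2, Theorem 2 and Corollary 3]. When $\rho$ does have bounded energy, the output competes with all of $\mathcal F$.

**Corollary 2.** *Suppose $\rho$ has mean photon number at most $\bar N$. With $\mathrm{poly}(n,1/\varepsilon,\log(2+\bar N),\log(1/\delta))$ copies and time, and with probability at least $1-\delta$, one can estimate $\min\{\mathrm{opt}(\rho),\eta_0\}$ to within $\varepsilon$. If $\mathrm{opt}(\rho)<\eta_0$, one also finds a state of $\mathcal F$ with infidelity at most $\mathrm{opt}(\rho)+\varepsilon$.*

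For passive unitaries $\mathcal U_W$, $W\in\mathrm U(n)$, we also obtain a guarantee with no assumption on $\rho$. Standard BosonSampling is the case $f_{\max}=1$.

**Theorem 3.** *Given $f_{\max}\ge1$ and copies of any state $\rho$, one can find, with probability at least $1-\delta$, a passive unitary $\mathcal U$ and an explicit finite superposition $|\phi\rangle$ of Fock states such that*
$$F_\rho(\mathcal U\phi)\ge\max_{W\in \mathrm U(n),\ f\in\{0,\dots,f_{\max}\}^n}F_\rho(\mathcal U_W|f\rangle)-\varepsilon .$$
*The copies, the time and the number of terms in $\phi$ are at most $(n+1)^{\mathrm{poly}(f_{\max}/\varepsilon)}\,\mathrm{polylog}(1/\delta)$.*

Here the output need not lie in $\mathcal F$, and the algorithm also measures projectors onto superpositions of two Fock states.

Full proofs are in the Supplemental Material. To see the idea of Theorem 1, take $|\psi\rangle=\mathcal U_W|1,\dots,1\rangle$. Heterodyne samples of $\rho$ are samples of $\psi$ with a small constant fraction of outliers. To reach constant fidelity, the squared errors of all $n$ columns of $W$ must *sum* to a small constant. We show that the fourth Hermite tensor of a heterodyne sample has covariance $O(1)$ in every direction. Robust mean estimation therefore gives the fourth cumulant with constant Frobenius error, and we decompose that tensor while losing only a constant factor. Near the resulting estimate the fidelity is strongly concave, and gradient ascent finishes the task.

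Large photon numbers need another step. The heterodyne stage locates a beam splitter acting on $|b,b\rangle$ to a small constant angle, whereas fidelity requires an angle of order $1/b$. We close this gap by displacing each mode with a random phase and counting photons. Cubic polynomials in the counts have bounded covariance and respond linearly to the remaining error. Each round of this measurement doubles the resolution, at the same noise level.

***Comparison to earlier learning algorithms.—*** Recovering the unitary from second and fourth moments is the idea of Ref. [2]. That algorithm needs only nonadaptive heterodyne detection, so its measurements are simpler than ours. The non-Gaussian learners of Refs. [6,7] take exponential time on $\mathcal F$.

The closest agnostic result is that of Arulandu, Chen, Chen, Li and Ma [4], who treat pure Gaussian states, the case $f=0$. We follow their plan: a robust heterodyne warm start, then local optimization at high fidelity or truncation to few excitations at low fidelity. Their low-fidelity learner, unlike Theorem 3, outputs a member of the target class. For $f\ne0$, the covariance matrix no longer determines the state and the photon numbers are unknown. The tensor step, the refinement in scale and the concavity bound uniform in $f$ deal with these difficulties.

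Adaptive unsqueezing is due to Ref. [5], and its robust form to Ref. [4]. Iterating an upper bound on a covariance comes from Ref. [12]. Robust independent component analysis was obtained with columnwise error in Ref. [8], and in total variation for affine images of the cube in Ref. [9]. Those results assume linearly mixed independent sources, which the heterodyne samples of an actively transformed Fock state need not be. We also borrow robust estimation of Hermite tensors [10], random contractions for tensor decomposition [11], and displaced photon counting [13].

***Conclusion.—*** Gaussian images of Fock states remain efficiently learnable under a constant amount of arbitrary noise, with no loss beyond $\varepsilon$ in fidelity. We have not optimized $\eta_0$. Three questions remain. Can $n^4/\varepsilon$ be lowered to $n^2/\varepsilon$, which pure Gaussian states already require [14]? Can the output of Theorem 3 be taken in $\mathcal F$? Can one handle a constant loss rate per photon, which makes the fidelity exponentially small?

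---

# End Matter

## Four moments do not suffice

For $x\in\{0,1,L,2L\}$ let $c_x=\prod_{y\ne x}(x-y)^{-1}$, with $y$ ranging over the same set. Then $\sum_xc_xx^k=0$ for $k=0,1,2$. Moreover $c_0,c_L<0<c_1,c_{2L}$. The one-mode states
$$\rho_0\propto|c_0|\,|0\rangle\langle0|+|c_L|\,|L\rangle\langle L|,\qquad \rho_1\propto c_1|1\rangle\langle1|+c_{2L}|2L\rangle\langle2L|$$
therefore have the same first two photon-number moments. Both are phase invariant, so all their quadrature moments of degree at most four agree. Yet they have fidelity $1-O(1/L)$ with $|0\rangle$ and $|1\rangle$, respectively.

## Proof of Corollary 2

Let $\psi\in\mathcal F$ have $F_\rho(\psi)\ge1-\eta_0$, and let $v$ be a top unit eigenvector of $V$. Measure $v\cdot r$ on two copies, and let $D$ be the difference of the outcomes.

Under $\psi$, $D$ has variance $2\|V\|$ and nonpositive fourth cumulant (see the proof of Lemma S4). The Paley–Zygmund inequality gives $\Pr[D^2\ge\|V\|]\ge1/12$. Under $\rho$, this probability is at least $1/12-2\sqrt{\eta_0}\ge1/24$, while $\mathbb ED^2\le2(2\bar N+1)$. Hence $\|V\|\le48(2\bar N+1)$.

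Run Theorem 1 with this $E$ and accuracy $\varepsilon/3$. Return the vacuum if a step is undefined or the time bound is exceeded. The output always lies in $\mathcal F$, so its infidelity is at least $\mathrm{opt}(\rho)$. If $\mathrm{opt}(\rho)<\eta_0$, taking $\psi$ nearly optimal shows that the infidelity is at most $\mathrm{opt}(\rho)+2\varepsilon/3$. Finally, estimate the infidelity to within $\varepsilon/3$ by undoing the output unitary and counting photons. ∎

---

# Supplemental Material

## I. Learning states: main results

Throughout, $\|\cdot\|$ is the operator or Euclidean norm and $\|\cdot\|_F$ is the Frobenius norm. The constants $c,C$ and those in $O(\cdot)$ and $\asymp$ are absolute. They do not depend on $\eta_0$, which is chosen last. Put $\zeta=\eta_0^{1/4}$.

Except in Section VIII, fix $\psi$ as in Theorem 1. State vectors are compared up to phase. We may relabel the input modes, and may multiply $S$ on the right by a matrix whose unitary fixes $|f\rangle$. A vector indexed by modes also denotes the diagonal matrix with each entry repeated twice.

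We use two results from robust statistics. In both, $p$ is a law on $\mathbb R^D$ with mean $\mu$ and covariance at most $\varsigma^2I$.

**Fact A** [15, Theorems 1.3 and 1.4, Claim 2.1]. *Let $\alpha$ be below an absolute constant. Draw $O((D\log 2D+\log(1/\delta))/\alpha)$ samples from a law within total variation distance $\alpha$ of $p$. With probability $1-\delta$, some $1-O(\alpha)$ fraction of them has mean within $O(\varsigma\sqrt\alpha)$ of $\mu$, and second moment about $\mu$ at most $O(\varsigma^2)I$. From any point set with this property, a polynomial-time algorithm finds $\mu$ to within $O(\varsigma\sqrt\alpha)$.*

The property in Fact A survives any linear contraction, even one that depends on the sample.

**Fact B** [16]. *From $\mathrm{poly}(D,1/\alpha,\log(1/\delta))$ samples of a law $q\ge\alpha p$, a polynomial-time algorithm finds a list of $\mathrm{poly}(1/\alpha,\log(1/\delta))$ points. With probability $1-\delta$, one of them is within $O(\varsigma/\alpha)$ of $\mu$.*

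The trace distance between $\rho$ and $\psi$ is at most $\sqrt{\eta_0}$. Suppose a $D$-dimensional statistic of one or two copies has covariance $O(1)$ under $\psi$. Then Fact A recovers its mean under $\psi$ to within $O(\zeta)$ from $\tilde O(D)$ copies of $\rho$. We call this its *robust mean*.

Call mode $i$ *empty* if $f_i=0$, and *occupied* otherwise. Let $N_i=a_i^\dagger a_i$. Let $\mathcal M$ consist of the monomials
$$a_i,\qquad a_i^2,\qquad a_ia_j,\qquad a_i^\dagger a_j\qquad(i\ne j)$$
and their adjoints, omitting $a_i^\dagger a_j$ when both modes are empty. Let $\mathfrak p$ be the real space of Hermitian operators $H=\sum_{m\in\mathcal M}h_mm$.

**Theorem S1.** *From $\tilde O(n^4+n^2\log\log E)$ copies, one can efficiently find a Gaussian unitary $\mathcal U$ and a real vector $g\ge0$ such that $\mathcal U^\dagger|\psi\rangle=\mathcal U_{S',d'}|f\rangle$ and*
$$\|\nu^{-1/2}(S'-I)\nu^{1/2}\|_F+\|\nu^{-1/2}d'\|+\|(g-f)/\nu\|=O(\zeta).$$
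*Moreover, $g_i=0$ exactly when $f_i=0$.*

**Theorem S2.** *Given this output, $\tilde O(n^2\log(2+f_{\max}))$ more copies suffice to efficiently find $f$ and a Gaussian unitary $\mathcal U$ such that $\mathcal U^\dagger|\psi\rangle=e^{-iH}|f\rangle$, where $H\in\mathfrak p$ and $\|H|f\rangle\|=O(\sqrt\zeta)$.*

**Theorem S3.** *Given this output, $\tilde O(n^4/\varepsilon)$ more copies suffice to efficiently find $\hat H\in\mathfrak p$ with $F_\rho(\mathcal Ue^{-i\hat H}|f\rangle)\ge F_\rho(\psi)-\varepsilon$.*

Each statement holds with probability $1-\delta/3$, and together they give Theorem 1. We divide the failure probability equally among the randomized steps and condition on their success.

## II. Preliminary lemmas

*Heterodyning in the frame $R$* means applying $\mathcal U_{R,0}^\dagger$, heterodyning, and multiplying the outcome by $R$. Under $\psi$, the result $X$ has mean $d$ and covariance $\Sigma=V+RR^T/2$. From two outcomes we form $Z=(X-X')/\sqrt2$.

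We identify symmetric tensors with homogeneous polynomials in $\xi\in\mathbb R^{2n}$. Write $A_i$ for the two columns of a matrix $A$ that belong to mode $i$, and define
$$T_A(\xi)=\sum_i\lambda_i\|A_i^T\xi\|^4,\qquad \lambda_i=f_i(f_i+1)/\nu_i^2,$$
$$\mathrm{He}_\Gamma(Y)(\xi)=(\xi\cdot Y)^4-6(\xi^T\Gamma\xi)(\xi\cdot Y)^2+3(\xi^T\Gamma\xi)^2 .$$
Note that $\lambda_i=0$ for empty modes and $\lambda_i\in[8/9,1)$ for occupied ones.

**Lemma S4.** *Under $\psi$, let $Y=GZ$ have covariance $\Sigma_Y\preceq LI$, where $L\ge1$. Put $A=GS\nu^{1/2}$.*

*(a) $YY^T$ has covariance $O(L^2)$.*

*(b) If $\|\Gamma-\Sigma_Y\|_F\le b$, then $\mathrm{He}_\Gamma(Y)$ has covariance $O(L^4(1+b)^2)$, and its mean is within $3b^2$ of $-\frac34T_A$.*

*(c) For orthogonal $O$, $\|T_A-T_O\|_F\le CL^{3/2}\|A-O\|_F$.*

*Proof.* With $L_f$ the Laguerre polynomial,
$$\mathbb Ee^{i\xi\cdot X}=e^{i\xi\cdot d-\|R^T\xi\|^2/4-\|S^T\xi\|^2/4}\prod_iL_{f_i}(\|S_i^T\xi\|^2/2).$$
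Without the term in $R$, this is the characteristic function of the quadratures. We have $\log L_f(t)=-ft-\frac14f(f+1)t^2+\cdots$, and the coefficient of $t^k$ is $O(f^k)$ for $k\le4$.

So the odd cumulants of $Y$ vanish, and the fourth is $-\frac34T_A$. For $k=2,3,4$, the cumulant of order $2k$ is $\sum_ic_{k,i}\|A_i^T\xi\|^{2k}$ with $|c_{k,i}|\le C$. Flatten this tensor into a matrix with at least one index on each side. For $A=I$, the matrix is a direct sum of bounded blocks of constant size. Since $AA^T\preceq\Sigma_Y$, its norm in general is $O(L^k)$. Replacing the four factors $A$ by $O$ one at a time gives (c).

Now take $\Gamma=\Sigma_Y$, and expand $\mathbb E[\mathrm{He}_\Gamma\otimes \mathrm{He}_\Gamma]$ in cumulants, over partitions of the four left and four right indices. The Hermite subtraction removes exactly the partitions with a two-element block on one side. The partition into the two sides is the product of the means. In every other partition, all blocks meet both sides. Each such term is, up to permuting indices, a tensor product of flattenings, and has norm $O(L^4)$. The same expansion with two indices per side proves (a).

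For general $\Gamma$, put $\Delta=\Sigma_Y-\Gamma$. Part (b) follows from
$$\mathrm{He}_\Gamma=\mathrm{He}_{\Sigma_Y}+6(\xi^T\Delta\xi)\,\xi^T(YY^T-\Sigma_Y)\xi+3(\xi^T\Delta\xi)^2 .\qquad∎$$

**Lemma S5.** *Let $O$ be orthogonal, and let $P_i=O_iO_i^T$ for occupied $i$. Suppose we are given $b\ge\zeta$ and a symmetric tensor $\hat T$ with $\|\hat T-T_O\|_F\le b$. In time $e^{O(b^2)}\mathrm{poly}(n,\log(1/\delta))$, with probability $1-\delta$, one can find a family of rank-two projectors that has a partial matching to the $P_i$ satisfying*
$$\sum_{\text{matched}}\|Q_i-P_i\|_F^2=O(b^2).$$
*At most $O(b^2(1+b)^6)$ projectors on either side are unmatched. In particular, for small $b$ the matching is perfect.*

*Proof.* As an operator on symmetric matrices,
$$T_O(M)=\tfrac13\sum_i\lambda_i\big(P_i\operatorname{tr}(P_iM)+2P_iMP_i\big).$$
Its eigenvalue on $P_i$ is $4\lambda_i/3\ge32/27$, and all its other eigenvalues are at most $2/3$. Let $\Pi$ and $\hat\Pi$ be the spectral projectors of $T_O$ and $\hat T$ on $(1,\infty)$. Thus $\Pi$ projects onto the span of the $P_i$. Put $\mathcal E=\hat\Pi-\Pi$, so that $\|\mathcal E\|\le1$. Comparing matrix elements between the two eigenbases gives $\|\mathcal E\|_F\le6b$.

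Let $\mathcal P_i$ be the orthogonal projector $M\mapsto M-(I-P_i)M(I-P_i)$, and put $\chi_i=\|\mathcal E\mathcal P_i\|_F$. Since $\sum_i\mathcal P_i\preceq2I$, we have $\sum_i\chi_i^2\le72b^2$. Fix $\beta=c/(1+b)^2$ with $c$ small, and call $i$ *good* if $\chi_i\le\beta$. At most $72b^2/\beta^2$ indices are bad.

*Two inequalities.* Let $Q$ be a rank-two projector and $e=\|Q-P_i\|_F$. Then $\operatorname{tr}((I-P_i)Q)=e^2/2$. This gives $\|\Pi Q-P_i\|_F\le e^2/2$ and $\|Q-\mathcal P_iQ\|_F\le e^2/2$. Hence
$$\|\hat\Pi Q-P_i\|_F\le e^2+\sqrt2\,\chi_i .\tag{S1}$$
Also $\|\Pi Q\|_F^2=\frac12\sum_j(\operatorname{tr}P_jQ)^2\le\max_j\operatorname{tr}P_jQ$. If there is an occupied mode, it follows that
$$\min_j\|Q-P_j\|_F^2\le2\|Q-\Pi Q\|_F^2 .\tag{S2}$$

*Refinement.* Replace $Q$ by the rank-two projector nearest to $\hat\Pi Q$. By (S1), the new error is at most $2e^2+3\chi_i$. If $i$ is good and $e\le1/4$, then $k$ repetitions leave error at most $6\chi_i+2^{-k}$.

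*Starting points.* Draw a standard Gaussian symmetric matrix $G$, and take the projector onto the top two eigenvectors of $\hat\Pi G$. Write $\Pi G=\sum_j\gamma_jP_j/\sqrt2$, where the $\gamma_j$ are independent standard normals. Fix a good $i$, and put $t=\sqrt{2\log8n}+Cb$. With probability at least $1/2$,
$$\max_{j\ne i}\gamma_j\le t\qquad\text{and}\qquad\|\mathcal E(G-\gamma_iP_i/\sqrt2)\|_F\le12b .$$
Independently, $\gamma_i\ge2t$ with probability at least $e^{-O(t^2)}$.

On these events, $P_i$ is the top eigenspace of $\Pi G$, with gap at least $\gamma_i/\sqrt8$, and $\|\mathcal EG\|_F\le\beta\gamma_i+12b$. By the Davis–Kahan theorem, the starting point is within $1/4$ of $P_i$. So $e^{O(b^2)}\mathrm{poly}(n)\log(1/\delta)$ starts, each refined $O(\log(1/\beta))$ times, include a candidate within $7\beta$ of every good $P_i$.

*Selection.* Keep the candidates with $\|Q-\hat\Pi Q\|_F\le9\beta$. By (S1), those just described survive. Among the survivors, choose a maximal family with $\operatorname{tr}(QQ')\le12\beta$ for distinct members.

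Match a member $Q$ to a good $i$ if $e=\|Q-P_i\|_F\le1/4$. Near-orthogonality makes this a matching. For a matched pair, (S1) gives $e\le9\beta+e^2+\sqrt2\beta$, so $e\le14\beta$.

At most one member lies within $1/4$ of each bad $P_i$. Suppose $l$ members are farther than $1/4$ from every $P_i$. By (S2), each has $\|Q-\Pi Q\|_F\ge1/6$, which is trivial if there is no occupied mode. Hence each has $\|\mathcal EQ\|_F\ge1/7$. Their Gram matrix has norm at most $2+12\beta l$, so
$$l/49\le36b^2(2+12\beta l).$$
By the choice of $\beta$, $l=O(b^2)$. Thus $O(b^2/\beta^2)$ members are unmatched.

If a good $i$ is unmatched, maximality gives a member $Q$ with $\operatorname{tr}(P_iQ)>(12-7\sqrt2)\beta>2\beta$. This $Q$ is unmatched, since a match to $j\ne i$ would force $\operatorname{tr}(P_iQ)\le(14\beta)^2/2\le2\beta$. As $\sum_i\operatorname{tr}(P_iQ)\le2$, each such $Q$ accounts for at most $1/\beta$ indices. Altogether, $O(b^2/\beta^3)$ projectors are unmatched.

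Finally, refine every member $k$ more times, where $n4^{-k}\le b^2$. The matched squared errors then sum to $O(\sum_i\chi_i^2+b^2)=O(b^2)$. ∎

**Lemma S6.** *Let $O$ be orthogonal or unitary, and let $P$ be a projector with $\|(O-I)P\|_F\le e$. Then $\|O-I\oplus K\|_F\le4e$ for some orthogonal or unitary $K$ on $\ker P$.*

*Proof.* We also have $\|P(O-I)\|_F=\|O^\dagger(I-O)P\|_F\le e$. So $O$ is within $2e$ of $P+P^\perp OP^\perp$. By Mirsky's inequality, the singular values of this matrix are within $2e$ of $1$ in $\ell^2$. Take its polar factor. ∎

**Lemma S7.** *Let $\mathfrak g$ be the Lie algebra of the general linear or affine symplectic group, equipped with a submultiplicative matrix norm $\|\cdot\|_*$. Suppose $\mathfrak g=\mathfrak a\oplus\mathfrak b$, with projections of norm $O(1)$. Every group element $G$ with $\|G-I\|_*\le c$ equals $e^Ae^B$, where $A\in\mathfrak a$, $B\in\mathfrak b$ and $\|A\|_*+\|B\|_*=O(\|G-I\|_*)$.*

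*Proof.* The principal logarithm of a group element near $I$ lies in $\mathfrak g$. In the symplectic case, this follows from $S^{-1}=\Omega^{-1}S^T\Omega$. The map $\Psi(Y)=\log(e^{Y_{\mathfrak a}}e^{Y_{\mathfrak b}})-Y$ is a power series starting in degree two, with dimension-free bounds. It is therefore $\frac12$-Lipschitz on a ball of constant radius. Solve $Y=\log G-\Psi(Y)$ by contraction. ∎

For the last lemma, fix numbers $\mu_j\ge(f_j+1)/2$ and independent uniform phases $u_j$. Put $\omega(A)=\mathbb E_u\langle f|A|f\rangle$ and $\|A\|_\omega=\omega(A^\dagger A)^{1/2}$.

- A *local term* at $j$ is a polynomial, with bounded degree and coefficients, in $u_j^{\pm1}$, $a_j/\sqrt{\mu_j}$, $a_j^\dagger/\sqrt{\mu_j}$ and $N_j-f_j$.
- A *tame sum* is $c_0+\sum_jc_jX_j$, where $X_j$ is a local term at $j$, $\omega(X_j)=0$, and $\sum_{j\ge0}|c_j|^2=O(1)$.
- An operator has *size* $\tau$ if it is a linear combination of products of $O(1)$ tame sums, with coefficients of total modulus $O(\tau)$.

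Local terms have bounded expectation, so they are tame sums. Sizes add under sums and multiply under products.

**Lemma S8.** *An operator of size $\tau$ has $\|A\|_\omega=O(\tau)$.*

*Proof.* Adjoints of tame sums are tame. It therefore suffices to bound $\omega$ on a product of $O(1)$ sums $\sum_jc_{t,j}X_{t,j}$. Expand the product and factor over modes. A term vanishes if some mode occurs exactly once, and otherwise its expectation is bounded. Group the terms by the partition of the factors according to mode. Every block $B$ has $|B|\ge2$, so Cauchy–Schwarz gives $\sum_j\prod_{t\in B}|c_{t,j}|=O(1)$. ∎

## III. Description of the algorithm in Theorem S1

A *block* is either one occupied mode or the set of all empty modes.

1. Start with $R=I$, and repeat the following $O(\log\log E)$ times. Draw $\tilde O(n^2)$ samples $Z$ in the frame $R$, and set $B=EI+RR^T/2$. Then, $O(\log E)$ times on these same samples, obtain an estimate $\hat\Sigma$ from the robust mean of $B^{-1/2}ZZ^TB^{-1/2}$ and replace $B$ by $\hat\Sigma+B/8$. Except in the last round, replace $R$ by the symplectic factor in the Williamson decomposition of $B$.

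2. Put $\hat V=\hat\Sigma-RR^T/2$ and $G=\hat V^{-1/2}$. On fresh samples, obtain $\hat d$ from the robust mean of $GX$, and let $\hat T$ be the robust mean of $-\frac43\mathrm{He}_{G\hat\Sigma G}(GZ)$.

3. Apply Lemma S5. Choose an orthonormal basis of each resulting plane, round these columns to the nearest isometry, and complete it to an orthogonal matrix $\hat O$. The added columns form the empty block. Put $M=\hat V^{1/2}\hat O$.

4. For each occupied mode, let $\tilde\nu_i$ be a median of the spectral measure of $|M^T\Omega M|$ in a coordinate vector of that mode. Place the empty block first, followed by the occupied modes in order of increasing $\tilde\nu_i$.

5. Project each block of columns of $M$ onto the symplectic complement of the span of the later blocks, along that span. Call the result $M'$. Choose a block-diagonal orthogonal $K'$ that puts $M'^T\Omega M'$ in canonical form $\hat\nu\Omega$, with $\hat\nu>0$ diagonal.

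6. Return $\mathcal U=\mathcal U_{Q,\hat d}$, where $Q=M'K'\hat\nu^{-1/2}$. Set $g_i=\hat\nu_i-\frac12$ for occupied modes and $g_i=0$ otherwise.

## IV. Proof of Theorem S1

*Step 1.* Since $\Omega V^{-1}\Omega^T=S\nu^{-1}S^T\preceq4V$, we have $V\succeq I/(4E)$. Each round therefore starts with $\Sigma\preceq B\preceq4E^2\Sigma$.

By Lemma S4(a), the samples $\Sigma^{-1/2}ZZ^T\Sigma^{-1/2}$ have the property in Fact A. For every $B\succeq\Sigma$, the statistic used is their image under a contraction. Hence
$$\|B^{-1/2}(\hat\Sigma-\Sigma)B^{-1/2}\|_F=O(\zeta)\le1/8 .$$
The updated matrix lies between $\Sigma$ and $\Sigma+B/4$. After $O(\log E)$ updates, $\Sigma\preceq B\preceq2\Sigma$.

Suppose the current frame satisfies $RR^T/2\preceq\kappa V$ with $\kappa\ge1$. Initially $\kappa=2E$ works. Then $V\preceq B\preceq4\kappa V$. The matrix geometric mean $\#$ is monotone, covariant under congruence, and homogeneous of degree $\frac12$ in each argument. So the next frame $R_+$ satisfies
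$$R_+R_+^T=B\,\#\,(\Omega B^{-1}\Omega^T)\preceq2\sqrt\kappa\;V\,\#\,(\Omega V^{-1}\Omega^T)=2\sqrt\kappa\,SS^T .$$
As $SS^T/2\preceq V$, we may replace $\kappa$ by $2\sqrt\kappa$. After $O(\log\log E)$ rounds, $\kappa\le5$ and $V\preceq\Sigma\preceq6V$. Consequently
$$\|V^{-1/2}(\hat V-V)V^{-1/2}\|_F=O(\zeta).$$

*Steps 2 and 3.* The statistic $GX$ has bounded covariance, so $\|V^{-1/2}(\hat d-d)\|=O(\zeta)$. The matrix $A=GS\nu^{1/2}$ has $\|AA^T-I\|_F=O(\zeta)$, so it is within $O(\zeta)$ of its orthogonal polar factor $O$. Lemma S4(b,c) gives $\|\hat T-T_O\|_F=O(\zeta)$ from $\tilde O(n^4)$ copies.

Lemma S5 now finds all the occupied planes, with total squared error $O(\zeta^2)$. An orthonormal basis of the range of $Q_i$ is within $\|Q_i-P_i\|_F$ of $O_iK_i$ for some $K_i\in\mathrm O(2)$. Rounding to an isometry at most doubles the total error. By Lemma S6, $\|\hat O-OK\|_F=O(\zeta)$ for a block-diagonal orthogonal $K$. Since $\hat V^{1/2}=S\nu^{1/2}A^{-1}$,
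$$M=S\nu^{1/2}(I+\Delta)K,\qquad\|\Delta\|_F=O(\zeta).\tag{S3}$$

*Step 4.* Put $W=(I+\Delta)K$ and $J=M^T\Omega M=W^T\nu\Omega W$. Let $e$ be a coordinate vector of an occupied mode $i$. Both $e'=W^{-1}Ke$ and $e''=W^TKe$ are within $O(\zeta)$ of $e$, and
$$\|Je'\|\le(1+O(\zeta))\nu_i,\qquad\|J^{-1}e''\|\le(1+O(\zeta))/\nu_i .$$
The spectral measure of $|J|$ in $e$ therefore gives mass at most $1/4+O(\zeta)$ to each of $(2\nu_i,\infty)$ and $(0,\nu_i/2)$. So $\tilde\nu_i\in[\nu_i/2,2\nu_i]$. In the chosen order,
$$\nu_i\le4\nu_j\qquad(i<j).\tag{S4}$$

*Steps 5 and 6.* Use the submultiplicative norm $\|Y\|_\nu=\|\nu^{-1/2}Y\nu^{1/2}\|_F$. View matrices as arrays of $2\times2$ entries. Let $\mathfrak l$ be the space of lower-triangular arrays whose diagonal entries are multiples of $I_2$. Then $\mathfrak{gl}(2n)=\mathfrak{sp}(2n)\oplus\mathfrak l$.

The projection onto $\mathfrak{sp}(2n)$ keeps the traceless part of each diagonal entry. It also keeps each entry $(i,j)$ with $i<j$, and puts an entry of equal Frobenius norm at $(j,i)$. By (S4), the weight $\sqrt{\nu_i/\nu_j}$ of $(j,i)$ is at most four times the weight of $(i,j)$. So both projections are bounded, and Lemma S7 gives
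$$\nu^{1/2}(I+\Delta)\nu^{-1/2}=e^{\Xi}e^{L},\qquad\Xi\in\mathfrak{sp}(2n),\quad L\in\mathfrak l,\qquad\|\Xi\|_\nu+\|L\|_\nu=O(\zeta).$$

By (S3), $M=(Se^\Xi)(e^L\nu^{1/2}K)$. The first factor is symplectic, and the second is invertible and block lower triangular. Step 5 therefore produces
$$M'=Se^\Xi D\nu^{1/2}K,$$
where $D$ is the block-diagonal part of $e^L$. Since $\nu$ is constant on blocks, $\|D-I\|_F=O(\zeta)$.

The ratios $\hat\nu_i/\nu_i$ are the singular values of $D^T\Omega D$. Mirsky's inequality gives $\|\hat\nu\nu^{-1}-I\|_F=O(\zeta)$, which proves the claims about $g$.

By construction, $Q$ is symplectic. It equals $Se^\Xi Y$, where $Y=DKK'(\nu/\hat\nu)^{1/2}$. Thus $Y$ is symplectic, block diagonal, and within $O(\zeta)$ of an orthogonal matrix. Its polar factor $K''$ is symplectic, orthogonal and block diagonal, with $\|Y-K''\|_F=O(\zeta)$. The unitary of $K''$ fixes $|f\rangle$, so we may take
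$$S'=Q^{-1}SK''=Y^{-1}e^{-\Xi}K'',\qquad d'=Q^{-1}(d-\hat d).$$
Block-diagonal matrices commute with $\nu$. Hence $\|S'-I\|_\nu=O(\zeta)$, and
$$\|\nu^{-1/2}d'\|\le2\|\nu^{-1/2}S^{-1}(d-\hat d)\|=2\|V^{-1/2}(d-\hat d)\|=O(\zeta).\qquad∎$$

## V. Description of the algorithm in Theorem S2

Fix $\mu_i=g_i+1$ once and for all, using the output of Theorem S1. Then $\mu_i\ge1$, and $\mu_i$ is within a factor $2$ of $f_i+1$. Round $l=0,1,\dots,\lceil\log_2\max_i\mu_i\rceil$ works at the resolutions
$$\sigma_i=\max\{1,2^{-l}\mu_i\}.$$

For $m\in\mathcal M$, we use the following notation.

- Its *charge* $k\in\mathbb Z^n$ is defined by $[N_j,m]=k_jm$. Distinct monomials have distinct nonzero charges.
- $\mu_m$ is the product of the $\mu_j$ over its one or two ladder operators.
- Its *leading mode* $i$ is a mode of $m$ with smallest $\sigma_i$, and $\sigma_m=\sigma_i$.
- $w_m(f)=\langle f|mm^\dagger+m^\dagger m|f\rangle$.

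For $m=a_i,\ a_i^2,\ a_ia_j,\ a_i^\dagger a_j$, the polynomial $w_m(f)$ equals, respectively,
$$2f_i+1,\qquad2(f_i^2+f_i+1),\qquad2f_if_j+f_i+f_j+1,\qquad2f_if_j+f_i+f_j .$$
Hence $w_m(f)\asymp\mu_m$ for every $m\in\mathcal M$.

A round updates the pair $(\mathcal U,g)$ as follows.

1. On each of $\tilde O(n^2)$ copies, apply $\mathcal U^\dagger$ and draw fresh uniform phases $u_i$. Displace $a_i$ by $u_i\sigma_i/\sqrt{\mu_i}$ and count photons. After a known shift and rescaling, this measures the commuting observables
$$Y_i=\frac{N_i-g_i}{\sigma_i}+\frac{\bar u_ia_i+u_ia_i^\dagger}{\sqrt{\mu_i}} .$$

2. Form a vector $\Phi$ with entries $\Phi_i=Y_i$ and, writing $u^k=\prod_ju_j^{k_j}$,
$$\Phi_m=\begin{cases}u^kY_i^2,&m\in\{a_i,a_i^\dagger\},\\ \frac23u^kY_i^3,&m\in\{a_i^2,a_i^{\dagger2}\},\\ u^kY_i^2Y_j,&m\text{ acts on }i\ne j,\text{ with }i\text{ leading}.\end{cases}$$
Let $\hat\Phi$ be its robust mean.

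3. Let $\hat H$ be the Hermitian part of $\sum_m\hat h_mm$, where
$$\hat h_m=\frac{\mathrm i\,\sigma_m\sqrt{\mu_m}}{k_i\,w_m(g)}\,\hat\Phi_m .$$
Replace $\mathcal U$ by $\mathcal Ue^{-\mathrm i\hat H}$, and replace $g_i$ by $g_i+\sigma_i\hat\Phi_i$.

After the last round, round $g$ to the nearest integer vector.

## VI. Proof of Theorem S2

For a Hermitian $H$ of degree at most two, the unitary $e^{-\mathrm iH}$ acts on $(r,1)$ by $e^{X_H}$, where $X_H=\begin{pmatrix}B&b\\0&0\end{pmatrix}$. On matrices of this shape, define
$$\|X\|_\sigma^2=\|\sigma^{-1}\mu^{1/2}B\mu^{1/2}\|_F^2+\|\sigma^{-1}\mu^{1/2}b\|^2 .$$
This norm is submultiplicative because $\sigma\le\mu$. Write $\|H\|_\sigma=\|X_H\|_\sigma$.

In the ladder basis, the rows of $X_H$ for mode $i$ list, up to factors of modulus $1$ or $2$, the coefficients of the monomials that involve mode $i$. Therefore
$$\|H\|_\sigma^2\asymp\sum_m|h_m|^2\mu_m/\sigma_m^2,\tag{S5}$$
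where the sum runs over all nonconstant normally ordered monomials of degree at most two.

The monomials outside $\mathcal M$ are the $N_i$ and the hoppings between empty modes. They generate unitaries that fix $|f\rangle$. By (S5), the splitting into $\mathfrak p$ and their span has bounded projections. Lemma S7 thus gives the following statement.

(∗) If the matrix of a Gaussian unitary $\mathcal V$ is within $e\le c$ of $I$ in $\|\cdot\|_\sigma$, then $\mathcal V|f\rangle=e^{-\mathrm iH}|f\rangle$ for some $H\in\mathfrak p$ with $\|H\|_\sigma=O(e)$.

Say that $(\mathcal U,g)$ has *error at most $\theta$* if $\mathcal U^\dagger|\psi\rangle=e^{-\mathrm iH}|f\rangle$ for some $H\in\mathfrak p$ with
$$\|H\|_\sigma+\|(g-f)/\sigma\|\le\theta .$$
Put $\theta=\sqrt\zeta$. By Theorem S1 and (∗), the initial error at $\sigma=\mu$ is $O(\zeta)\le\theta$. We show that a round reduces error $\theta$ to $O(\zeta)$.

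*Second moments.* For complex $t$ with $|t|\le1/\theta$, obtain $Y_i(t)$ from $Y_i$ by the substitutions
$$(r,1)\mapsto e^{tX_H}(r,1),\qquad g\mapsto f+t(g-f).$$
For a complex unit vector $c$, let $\Phi_c(t)$ be the combination $c\cdot\Phi$ evaluated on the $Y_i(t)$. The measured variable $c\cdot\Phi$ has mean $\omega(\Phi_c(1))$ and absolute second moment $\|\Phi_c(1)\|_\omega^2$ under $\psi$. We claim that
$$\|\Phi_c(t)\|_\omega=O(1)\qquad(|t|\le1/\theta).\tag{S6}$$

Let $\tau_i$ be the $\|\cdot\|_\sigma$-norm of the rows of $e^{tX_H}-I$ for mode $i$, plus $|t||g_i-f_i|/\sigma_i$. Then $\sum_i\tau_i^2=O(1)$. The substitution changes each quadrature of mode $i$ by an operator of size $\tau_i\sigma_i/\sqrt{\mu_i}$, and the quadrature itself has size $\sqrt{\mu_i}$. So $N_i/\sigma_i$ changes by size $\tau_i+\tau_i^2\sigma_i/\mu_i$, and $a_i/\sqrt{\mu_i}$ changes by size $\tau_i\sigma_i/\mu_i$. Both are $O(\tau_i)$.

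Since $\sigma_i\ge1$, the operator $Y_i(0)$ is a local term. It follows that $Y_i(t)^q-Y_i(0)^q$ has size $\tau_i$ for $q\le3$.

At $t=0$, each single-mode entry of $\Phi$ is a local term of mean zero; see (S7) below. The single-mode entries therefore contribute $O(1)$ tame sums to $\Phi_c(t)$, plus corrections of size $\sum_i|c_i|\tau_i=O(1)$.

The two-mode entries contribute four sums of the form $\sum_{i\ne j}c_{ij}(A_i+\alpha_i)(B_j+\beta_j)$. Here $A_i=u_i^{\pm1}Y_i(0)^2$ and $B_j=u_j^{\pm1}Y_j(0)$ are local terms of mean zero, and $\alpha_i,\beta_i$ have size $\tau_i$. Expand such a sum as
$$\sum_{i\ne j}c_{ij}A_iB_j+\sum_i\alpha_i\Big(\sum_jc_{ij}B_j\Big)+\sum_j\Big(\sum_ic_{ij}A_i\Big)\beta_j+\sum_{i\ne j}c_{ij}\alpha_i\beta_j .$$
In the first part, terms with different unordered pairs $\{i,j\}$ are orthogonal for $\omega$, so its norm is $O(1)$. The second part has size $\sum_i\tau_i(\sum_j|c_{ij}|^2)^{1/2}=O(1)$, and the third is bounded in the same way. The fourth has size $\sum|c_{ij}|\tau_i\tau_j=O(1)$. Lemma S8 now proves (S6). In particular, $\Phi$ has covariance $O(1)$ under $\psi$.

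*Means.* Put $D_i=(N_i-g_i)/\sigma_i$. Averaging over the phases selects the terms of charge $-k$. Together with the identity $aDa=\frac12\{D,a^2\}$, this gives in all three cases
$$\mathbb E_u\Phi_i=D_i,\qquad\mathbb E_u\Phi_m=\{D_i,m^\dagger\}/\sqrt{\mu_m}.\tag{S7}$$

The function $\varphi(t)=\omega(\Phi_c(t))$ is entire and vanishes at $0$. By (S6), it is bounded on $|t|\le1/\theta$. Cauchy's estimates give $\varphi(1)=\varphi'(0)+O(\theta^2)$.

Because charges are distinct,
$$\mathrm i\,\langle f|\big[H,\{N_i-f_i,m^\dagger\}\big]|f\rangle=-\mathrm i\,k_iw_m(f)h_m .$$
Also $\langle f|[H,N_i]|f\rangle=\langle f|m^\dagger|f\rangle=0$. Thus $\varphi'(0)=c\cdot\ell$, where
$$\ell_i=\frac{f_i-g_i}{\sigma_i},\qquad\ell_m=-\frac{\mathrm i\,k_iw_m(f)}{\sigma_m\sqrt{\mu_m}}\,h_m .$$
Since $c$ was arbitrary, Fact A yields $\|\hat\Phi-\ell\|=O(\zeta+\theta^2)=O(\zeta)$.

*The update.* We have $|g_i-f_i|\le\theta\mu_i$, so $w_m(g)/w_m(f)=1+O(\theta)$. By (S5),
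$$\|\hat H-H\|_\sigma=O(\zeta+\theta^2)=O(\zeta).$$
The new $g$ also satisfies $\|(g-f)/\sigma\|=O(\zeta)$. In the new frame, the state is $e^{\mathrm i\hat H}e^{-\mathrm iH}|f\rangle$. The matrix $e^{-X_{\hat H}}e^{X_H}$ is within $O(\zeta)$ of $I$, so (∗) shows that the new error is $O(\zeta)$.

Passing to the next resolution at most doubles the error, which leaves it below $\theta$. This closes the induction.

In the last round $\sigma=1$. Then $\|g-f\|<1/2$, so rounding gives $f$. Moreover
$$\|H|f\rangle\|^2=\tfrac12\sum_mw_m(f)|h_m|^2\asymp\sum_m\mu_m|h_m|^2,\tag{S8}$$
and this is $O(\theta^2)$ by (S5). ∎

## VII. Description of the algorithm in Theorem S3, and its proof

Give $\mathfrak p$ the Euclidean norm $|H|=\|H|f\rangle\|$, which is known from (S8). Put $\rho'=\mathcal U^\dagger\rho\,\mathcal U$ and
$$F(H)=\langle f|e^{\mathrm iH}\rho'e^{-\mathrm iH}|f\rangle .$$
This is the probability of counting $f$ after a known Gaussian unitary. The algorithm starts at $H=0$ and takes $O(\log(1/\varepsilon))$ steps of gradient ascent with step size $\frac12$. After each step, it projects onto a ball $|H|\le c_1$ of constant radius. Gradients are estimated by polynomial interpolation.

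The analysis needs a smoothness bound that is uniform in $n$ and $f$.

**Lemma S9.** *For $H_1,\dots,H_q\in\mathfrak p$, we have $\|H_1\cdots H_q|f\rangle\|\le C^qq!\prod_j|H_j|$.*

*Proof.* Let $\mathcal D=\sum_i|N_i-f_i|$. Split each $z\in\{a_i/\sqrt{\mu_i},\,a_i^\dagger/\sqrt{\mu_i}\}$ as $z^\downarrow+z^\uparrow$, the parts that lower and raise $\mathcal D$ by one. Then $(z^\uparrow)^\dagger=(z^\dagger)^\downarrow$.

The operator $z^\downarrow$ vanishes where $N_i=f_i$. Elsewhere, its squared matrix element is at most $(N_i+1)/\mu_i\le C|N_i-f_i|$. Hence
$$\sum_z(z^\downarrow)^\dagger z^\downarrow\preceq C\mathcal D .\tag{S9}$$

In a monomial $zz'$ from $\mathcal M$, either the modes differ or $z=z'$. In the first case, $z^\downarrow z'^\uparrow=z'^\uparrow z^\downarrow$. In the second, $z^\downarrow z^\uparrow=0$. So $H$ is a sum of $O(1)$ operators of the forms
$$\sum c_zz^\downarrow,\qquad\sum c_{zz'}z^\downarrow z'^\downarrow,\qquad\sum c_{zz'}(z^\downarrow)^\dagger z'^\downarrow$$
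and their adjoints. By (S8), each has $\|c\|=O(|H|)$.

By Cauchy–Schwarz and (S9), their matrix elements between unit vectors supported on $\mathcal D\le D+2$ are $O((D+1)|H|)$. Since $H$ raises $\mathcal D$ by at most two, it has norm $O((D+1)|H|)$ on the subspace $\mathcal D\le D$. Apply this with $D=0,2,\dots,2q-2$. ∎

*Concavity.* By Lemma S9, $F$ is a power series near $0$ whose $q$-linear term has norm at most $C^q\|\rho'\|_1$. The same bound holds with any trace-class operator in place of $\rho'$.

If $\rho'$ were $|f\rangle\langle f|$, then $F(H)=1-|H|^2+O(|H|^3)$, because $\langle f|H|f\rangle=0$. By Theorem S2, the actual $\rho'$ is within $O(\sqrt\zeta)$ of $|f\rangle\langle f|$ in trace norm. Choose first $c_1$ and then $\eta_0$ small enough. We obtain
$$-3I\preceq\nabla^2F(H)\preceq-I\quad(|H|\le c_1),\qquad|\nabla F(0)|\le c_1/4 .$$

The maximizer $H_*$ over this ball satisfies $|H_*|\le2|\nabla F(0)|<c_1$, so $\nabla F(H_*)=0$. The ball contains the generator given by Theorem S2, so $F(H_*)\ge F_\rho(\psi)$.

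Suppose each gradient is known to within $\sqrt\varepsilon/4$. The Hessian bounds show that a projected step $H\mapsto H_+$ satisfies
$$|H_+-H_*|\le\tfrac12|H-H_*|+\sqrt\varepsilon/8 .$$
After $O(\log(1/\varepsilon))$ steps, $|H-H_*|\le\sqrt\varepsilon/2$. Then $F(H)\ge F(H_*)-\varepsilon$.

*Measuring the gradient.* Let $|H|\le c_1$ and $|K|=1$. For small $c_1$, the function $t\mapsto F(H+tK)$ is analytic and bounded on the complex disc $|t|\le2c_1$. Its Taylor polynomial of degree $q$ is therefore accurate to $O(2^{-q})$ on $[-c_1,c_1]$.

Estimate the function to within $\kappa$ at the $q+1$ Chebyshev nodes of this interval, and interpolate. The Lebesgue constant is $O(\log q)$. By Markov's inequality for polynomials, the derivative of the interpolant at $0$ has error $O(q^2\log q\,(\kappa+2^{-q}))$.

Take $q=O(\log(n/\varepsilon))$. Then $\tilde O(n^2/\varepsilon)$ copies give one partial derivative to within $c\sqrt\varepsilon/n$. Since $\dim\mathfrak p=O(n^2)$, each gradient costs $\tilde O(n^4/\varepsilon)$ copies. This proves Theorem S3, and with it Theorem 1. ∎

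## VIII. Proof of Theorem 3

Let $|\psi\rangle=\mathcal U_W|f\rangle$ attain the maximum. We may assume $F_\rho(\psi)\ge\varepsilon$, since otherwise any output works. Its symplectic matrix $S$ is orthogonal, and the range of $S_iS_i^T$ is the complex line spanned by column $i$ of $W$.

Write $\Lambda$ for known bounds of the form $\mathrm{poly}(f_{\max}/\varepsilon)$, which may grow from line to line. The algorithm follows every branch of the choices below and discards a branch if a step is undefined. We track one correct branch.

*Lists of moments.* Let $p$ and $q$ be the laws of $Z$ in the frame $R=I$ under $\psi$ and $\rho$. Monotonicity of fidelity on two copies gives $\int\sqrt{pq}\ge\varepsilon$. By Cauchy–Schwarz, $\alpha=\int\min(p,q)\ge\varepsilon^2/2$.

The law $p'=\min(p,q)/\alpha$ satisfies $q\ge\alpha p'$ and $p'\le p/\alpha$. Suppose a statistic has covariance at most $\varsigma^2I$ under $p$. Under $p'$, its covariance is at most $\varsigma^2I/\alpha$, and its mean moves by at most $\varsigma/\sqrt\alpha$. Fact B therefore lists its mean under $p$ to within $\Lambda\varsigma$.

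Apply this to $ZZ^T$, using Lemma S4(a). We obtain $\hat V$ with $\|\hat V-V\|_F\le\Lambda$. Clip its spectrum to $[\frac12,f_{\max}+\frac12]$, which does not increase the error.

Put $G=\hat V^{-1/2}$ and $\Gamma=G(\hat V+I/2)G$. Since $V^{-1/2}S\nu^{1/2}=S$, we have $\|GS\nu^{1/2}-S\|_F\le\Lambda$. Apply Fact B to $-\frac43\mathrm{He}_\Gamma(GZ)$ on fresh samples. By Lemma S4(b,c), we obtain $\hat T$ with $\|\hat T-T_S\|_F\le\Lambda$.

*A frame.* Apply Lemma S5 with $b=\Lambda$. Guess which of its outputs are unmatched, and discard them. There are $(n+1)^\Lambda$ possible guesses.

Take a unit vector from each remaining plane and regard it as a vector in $\mathbb C^n$. Up to phases, these vectors have total squared distance at most $\Lambda$ from the corresponding columns of $W$. Round them to the nearest isometry and complete it to a unitary $\hat W$.

At most $\Lambda$ occupied columns were missed, and each adds at most $4$ to the squared error. Relabel and rephase the columns of $W$, and change its empty columns using Lemma S6. Then $\|\hat W^\dagger W-I\|_F\le\Lambda$.

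Let $\hat S$ be the symplectic matrix of $\hat W$. It follows that $\|\hat S^T\hat V\hat S-\nu\|_F\le\Lambda$. Let $g_i$ be the integer nearest to the $x_i$ diagonal entry of $\hat S^T\hat V\hat S-I/2$. Then $\|g-f\|\le\Lambda$.

*Truncation.* Put $|\psi'\rangle=\mathcal U_{\hat W^\dagger W}|f\rangle$. Let $\tau_i\le2$ be the norm of row $i$ of $\hat W^\dagger W-I$. Take all $\mu_j=f_{\max}+1$ in Lemma S8. Conjugation by $\mathcal U_{\hat W^\dagger W}$ changes $N_i$ by an operator of size $(f_{\max}+1)\tau_i$. Therefore
$$\langle\psi'|\sum_i(N_i-g_i)^2|\psi'\rangle\le C(f_{\max}+1)^2\sum_i\tau_i^2+2\|g-f\|^2\le\Lambda .$$

Let $P$ project onto the Fock states with $\sum_i(N_i-g_i)^2\le D$, where $D=\lceil16\Lambda/\varepsilon^2\rceil$. Its rank is at most $(2n+1)^D$. Markov's inequality gives $\|(I-P)\psi'\|\le\varepsilon/4$. So the top eigenvalue of $P\,\mathcal U_{\hat W}^\dagger\rho\,\mathcal U_{\hat W}P$ is at least $F_\rho(\psi)-\varepsilon/2$.

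In every branch, estimate this matrix entry by entry to operator-norm error $\varepsilon/4$. This is done by measuring projectors onto Fock states and onto superpositions of two of them, at a cost polynomial in the rank and $1/\varepsilon$. Choose the branch with the largest estimated top eigenvalue. Return its $\mathcal U_{\hat W}$ and the corresponding eigenvector $\phi$. The fidelity of the output is at least
$$F_\rho(\psi)-\varepsilon/2-2\cdot\varepsilon/4=F_\rho(\psi)-\varepsilon .\qquad∎$$
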